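# On approximate steepest-descent curves for the sum of a convex function and a concave function

Claude

*Autonomous unpublished manuscript*

Let $f$ be the sum of a finite convex function and a finite concave function on an $n$-dimensional space, with no further regularity. It is proved that, for every $\varepsilon>0$, each point is the start of a curve whose velocity is almost everywhere within $\varepsilon$ of every steepest-descent vector at the current point. For every $\theta\in(0,1)$, each point that is not inf-stationary is the start of a curve along which $f$ decreases almost everywhere at no less than $\theta$ times the steepest rate. When the level sets are bounded, this gives a formula recovering $f$ from its rate of steepest descent and its values at inf-stationary points. The second existence result fails for semismooth quasidifferentiable functions, already in the plane.

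*Key words:* Quasidifferentiable Functions, Differences of Convex Functions, Steepest-Descent Curves, Slope, Differential Inclusions.

## 1. Introduction

The directions of steepest descent of a nonsmooth nonconvex function need not be unique, and they vary discontinuously with the point. It is therefore unclear whether any curve can follow them, even approximately. We study this question for

$$f=f_1+f_2 ,$$

where $f_1$ is convex, $f_2$ is concave, and both are finite on the Euclidean space $E_n$.

Write $\underline\partial f(x)$ for the subdifferential of $f_1$, $\overline\partial f(x)$ for the superdifferential of $f_2$, and $f'(x;d)$ for the directional derivative. The rate of steepest descent, or *slope*, is

$$s(x)=-\min_{\|u\|\le1}f'(x;u)=\max_{w\in\overline\partial f(x)}\ \min_{v\in\underline\partial f(x)}\|v+w\| .$$

A point is *inf-stationary* if $s(x)=0$, that is, if $-\overline\partial f(x)\subset\underline\partial f(x)$. A *steepest-descent vector* at $x$ is a minimizer of $f'(x;d)+\frac12\|d\|^2$. If $s(x)>0$, these are the unit directions of steepest descent multiplied by $s(x)$. We also use the Fréchet subdifferential

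$$\hat\partial f(x)=\{p\mid f'(x;d)\ge\langle p,d\rangle\ \ \forall d\}=\{p\mid p-\overline\partial f(x)\subset\underline\partial f(x)\},$$

which is closed but may be empty.

Let $0<\theta<1$. A curve $\gamma$ of positive length, parametrized by arc length, is called *$\theta$-steepest* if

$$-\frac{d}{d\tau}f(\gamma(\tau))\ \ge\ \theta\, s(\gamma(\tau))>0\qquad\text{for almost all }\tau . \tag{1}$$

The obstacle to constructing such curves is that $s$ need not be lower semicontinuous. Curves satisfying (1) can converge to a curve along which a much steeper direction is available everywhere.

Earlier work either excludes this possibility or replaces $s$ by a smaller quantity. Polyakova's method [9] replaces $\underline\partial f$ by the $\varepsilon$-subdifferential of $f_1$, which is continuous. The classical existence theory for curves of maximal slope [1] requires a lower semicontinuous slope, or else uses its relaxation. The flows of Bressan, Cellina and Colombo [3] and of Rossi and Savaré [11] admit limits of subgradients taken at other points. Drusvyatskiy, Ioffe and Lewis [5] construct *near-steepest* curves, defined through the lower semicontinuous envelope of $s$. A rescaling of their Example 2.14 shows how much this can lose. For $f(x)=-x_1+M\min\{x_2,0\}$ with $M>0$, the $x_1$-axis is near-steepest, but it descends at rate $1$ where the slope is $\sqrt{1+M^2}$.

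Here the slope and the subdifferentials are those at the current point itself. We prove the following for every $f$ of the above form and every $n$.

- For every $\varepsilon>0$, the inequality $\operatorname{dist}(-\dot x,\hat\partial f(x))\le\varepsilon$ has an almost-everywhere solution from every initial point (Theorem 2).
- For every $\theta\in(0,1)$, a $\theta$-steepest curve starts at every point that is not inf-stationary (Theorem 3).

To our knowledge, neither statement was known for this class. Theorem 4 derives a representation of $f$ by its slope when the level sets are bounded. Theorem 5 shows that quasidifferentiability and semismoothness do not suffice for Theorem 3. These are existence results, and nothing is asserted for $\varepsilon=0$ or $\theta=1$.

The proof is by induction on the dimension, for functions that also depend on time. Where the function is almost affine in some direction, we prescribe the motion in that direction and so remove one variable. The remaining points lie on countably many Lipschitz curves, and there a generic linear perturbation makes passage to the limit possible. The induction closes because we prove more than existence: the solutions can be made to merge into finitely many.

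## 2. Some properties of convex functions

Let $S_r(z)$ denote the open ball with centre $z$ and radius $r$, and let $A-B=\{a-b\mid a\in A,\ b\in B\}$. The first lemma is the familiar semismoothness of convex functions [8].

**Lemma 1.** *Let $\varphi$ be finite and convex, and let $\xi_k\in\partial\varphi(z+\rho_kd_k)$, where $\rho_k\to+0$ and $d_k\to d$. Then every limit point of $\{\xi_k\}$ lies in $\partial\varphi(z)$ and maximizes $\langle\cdot,d\rangle$ on that set. In particular, $\langle\xi_k,d\rangle\to\varphi'(z;d)$.*

**Proof.** The mapping $\partial\varphi$ is locally bounded and has closed graph. By monotonicity, $\langle\xi_k-\xi,d_k\rangle\ge0$ for all $\xi\in\partial\varphi(z)$. ∎

For nonempty compact convex sets $A,B\subset E_m$, $m\ge1$, let $N(A,B)$ be the set of differences $a-b$ such that, for some common unit vector $e$, the point $a$ maximizes $\langle\cdot,e\rangle$ on $A$ and $b$ maximizes it on $B$.

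The next lemma and its method of proof come from Fu, Pokorný and Rataj [7]. A *cap* of a convex body is its intersection with a closed half-space. We use two known facts.

- The boundary of a convex body with nonempty interior can be covered by finitely many caps of arbitrarily small total volume. This follows from the economic cap covering theorem [2, 6].
- Every compact convex set $C\subset E_m$ satisfies $\operatorname{vol}(C-C)\le4^m\operatorname{vol}C$ [10].

**Lemma 2.** *The set $N(A,B)$ has Lebesgue measure zero.*

**Proof.** If $A+B$ has empty interior, then $A-B$ lies in a hyperplane. Otherwise cover the boundary of $A+B$ by caps $C_j=\{c\in A+B\mid\langle c,e_j\rangle\ge\mu_j\}$. Let $a_j$ and $b_j$ maximize $\langle\cdot,e_j\rangle$ on $A$ and $B$.

If $a,b$ are as in the definition of $N(A,B)$, then $a+b$ is a boundary point, so it lies in some $C_j$. Then $a+b_j$ and $a_j+b$ also lie in $C_j$, and hence

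$$a-b\in C_j-C_j+a_j-b_j .$$

The measure of $N(A,B)$ is therefore at most $4^m\sum_j\operatorname{vol}C_j$, which can be made arbitrarily small. ∎

For a function $K$ on $E_1\times E_m$, write $K_t=K(t,\cdot)$. The following is a dual form of the theorem of Ewald, Larman and Rogers [6] on segments in a convex surface.

**Lemma 3.** *Let $K$ be finite and convex on $E_1\times E_m$, $m\ge1$. For a unit vector $e\in E_m$, let $Z_e$ be the set of pairs $(t,c)$ such that $\partial K_t(y)$ contains a nondegenerate segment parallel to $e$ for some $y$ with $\langle e,y\rangle=c$. Then $Z_e$ has plane measure zero for almost every $e$ (for both unit vectors if $m=1$).*

**Proof.** The set of triples $(t,e,c)$ with $(t,c)\in Z_e$ is $\sigma$-compact. By Fubini's theorem, it suffices to show that its section at each fixed $t$ is null.

Suppose that $q,\ q+\lambda e\in\partial K_t(y)$, where $\lambda>0$ and $\langle e,y\rangle=c$. The corresponding points on the graph of the conjugate function $K_t^*$ differ by $\lambda(e,c)$. The whole segment between them maximizes $\langle\cdot,(y,-1)\rangle$ on $\operatorname{epi}K_t^*$.

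Let $A_R$ be the intersection of this epigraph with the closed ball of integer radius $R$ about the origin. For large $R$ we obtain $\lambda'(e,c)\in N(A_R,A_R)$ for all $\lambda'\in(0,\lambda]$. The cone generated by all the pairs $(e,c)$ in question is thus covered by the countably many null sets $jN(A_R,A_R)$, $j=1,2,\dots$. Hence these pairs form a null set. ∎

## 3. A time-dependent problem

Let $G$ and $H$ be convex and Lipschitz on $E_1\times E_m$, and let $L$ be the sum of their Lipschitz constants. Put $F=G-H$ and $K=G+H$. Then

$$\hat\partial F_t(y)=\{p\mid p+\partial H_t(y)\subset\partial G_t(y)\}\subset\partial G_t(y)-\partial H_t(y).$$

A Lipschitz function $y(t)$ on an interval is called an *$\varepsilon$-curve* if

$$\operatorname{dist}\bigl(-\dot y(t),\hat\partial F_t(y(t))\bigr)\le\varepsilon\qquad\text{for almost all }t . \tag{2}$$

This requires the subdifferential to be nonempty for almost all $t$. The speed of an $\varepsilon$-curve is at most $L+\varepsilon$. We identify curves with their graphs in $E_1\times E_m$.

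**Theorem 1.** *Let $\varepsilon>0$ and $T\in E_1$, and let $Q$ be a compact subset of $\{(t,y)\mid t<T\}$. There is a finite set $Y\subset E_m$ such that every point of $Q$ can be joined by an $\varepsilon$-curve to a point of $\{T\}\times Y$.*

**Proof.** The case $m=0$ is trivial. Let $m\ge1$, assume the theorem in dimension $m-1$, and put $\eta=\varepsilon/4$.

*Step 1. The exceptional set and a linear perturbation.* For $S\subset E_1\times E_m$ and a unit vector $e\in E_m$, let $\omega(S,e)$ be the sum of the diameters of the two sets

$$\{\langle a,e\rangle\mid a\in\partial G_t(y),\ (t,y)\in S\},\qquad\{\langle b,e\rangle\mid b\in\partial H_t(y),\ (t,y)\in S\}.$$

This is continuous in $e$. Put $\omega(S)=\min_e\omega(S,e)$ and

$$\Sigma=\{z\mid\omega(\{z\})\ge\eta\},\qquad U=(E_1\times E_m)\setminus\Sigma .$$

If $z\in U$, upper semicontinuity of subdifferentials gives $\omega(S_r(z))<\eta$ for small $r$. Hence $\Sigma$ is closed.

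At a point of $\Sigma$, the set $\partial K_t(y)=\partial G_t(y)+\partial H_t(y)$ has width at least $\eta$ in every direction. It therefore contains a ball $S_r(q)$ with rational centre and radius. If $(t,y)$ and $(t',y')$ share such a ball, then

$$K_t(y')-K_t(y)\ge\langle q,y'-y\rangle+r\|y'-y\| ,$$

and the same holds with the two points interchanged. Adding gives $r\|y'-y\|\le L|t'-t|$. Thus $\Sigma$ is covered by the graphs of countably many Lipschitz functions $\gamma_j:E_1\to E_m$.

Write $N(t,y)=N(\partial G_t(y),\partial H_t(y))$. The mapping $(A,B)\mapsto N(A,B)$ has closed graph for the Hausdorff metric, and subdifferentials are Borel mappings for that metric. Hence the sets

$$\{(t,v)\mid v-\dot\gamma_j(t)\in N(t,\gamma_j(t))\}$$

are measurable. By Lemma 2 and Fubini's theorem they are null. Choose $v$ with $\|v\|\le\eta$ at which the sections of all these sets are null.

Replace $G$ by $G-\langle v,y\rangle$ and adjust $L$. This changes neither $\omega$ nor $\Sigma$, and it now suffices to prove the theorem with $3\eta$-curves. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Consequently, after this replacement, *every* Lipschitz curve $\gamma$ satisfies

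$$-\dot\gamma(t)\notin N(t,\gamma(t))\quad\text{for almost all }t\text{ with }(t,\gamma(t))\in\Sigma . \tag{3}$$

*Step 2. Removing one variable.* Let $z=(t_0,y_0)$, $S=S_r(z)$ and $\sigma>\omega(S)$. We claim that there are a time $\tau>t_0$, an open neighbourhood $O\subset S\cap\{t<\tau\}$ of $z$, and a finite set $Y'$ such that every point of $O$ is joined to $\{\tau\}\times Y'$ by a $3\sigma$-curve lying in $S$.

By Lemma 3, choose $e$ with $\omega(S,e)<\sigma$ and $Z_e$ null. There is a number $\beta$ such that

$$|\langle p,e\rangle+\beta|\le\sigma\qquad\forall p\in\partial G_t(y)-\partial H_t(y),\quad\forall(t,y)\in S .$$

Call an affine function $c(t)$ *admissible* if $|\dot c-\beta|<\sigma$ and $(t,c(t))\notin Z_e$ for almost all $t$. Through any given point of the plane, almost every slope in $(\beta-\sigma,\beta+\sigma)$ gives an admissible line.

For an admissible $c$, consider

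$$\tilde F(t,\tilde y)=F(t,\tilde y+c(t)e),\qquad\tilde y\in e^\perp .$$

The induction hypothesis applies to $\tilde F$. Let $\tilde y(t)$ be a $\sigma$-curve for $\tilde F$. We show that $y(t)=\tilde y(t)+c(t)e$ is a $3\sigma$-curve for $F$ as long as it remains in $S$.

Let $\pi$ be the orthogonal projection onto $e^\perp$, and write $A=\partial G_t(y(t))$ and $B=\partial H_t(y(t))$. For almost every $t$, we have $(t,c(t))\notin Z_e$ and there is a vector $\tilde p$ with

$$\tilde p+\pi B\subset\pi A,\qquad\|\tilde p+\dot{\tilde y}\|\le\sigma .$$

For each $b\in B$, choose $a(b)\in A$ with $\pi(a(b)-b)=\tilde p$. For $b,b'\in B$, the points $a(b)+b'$ and $a(b')+b$ belong to $A+B=\partial K_t(y(t))$ and have the same projection. This set contains no segment parallel to $e$, so the two points coincide. Thus $p=a(b)-b$ does not depend on $b$, which means that $p\in\hat\partial F_t(y(t))$. Moreover,

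$$\|p+\dot y\|\le\|\tilde p+\dot{\tilde y}\|+|\langle p,e\rangle+\dot c|\le3\sigma .$$

Now fix an admissible line $c^*$ through $(t_0,\langle e,y_0\rangle)$, and times $t_0<\tau_1<\tau_2<\tau$ close to $t_0$. Let $(t,y)$ lie in a small neighbourhood $O$ of $z$. Either $(t,\langle e,y\rangle)$ is on $c^*$, or the lines joining it to the part of $c^*$ over $[\tau_1,\tau_2]$ have slopes filling a nondegenerate subinterval of $(\beta-\sigma,\beta+\sigma)$. In the second case, choose an admissible one and use the induction hypothesis to move along it until it meets $c^*$.

The points so obtained form a bounded set with times at most $\tau_2$. The induction hypothesis for the single line $c^*$ joins them to finitely many points at time $\tau$. All these curves have speed at most $L+3\sigma$ until they first leave $S$. They therefore remain in $S$ if $O$ and $\tau-t_0$ are small enough. This proves the claim.

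*Step 3. A locally finite network in $U$.* Fix $T_0<T$ and $r_0>0$ such that all points within distance $2r_0$ of $Q$ have time less than $T_0$. For $z\in U$, put $d(z)=\min\{1,\operatorname{dist}(z,\Sigma)\}$ and choose $r,\sigma$ with

$$0<r\le\min\{r_0,\tfrac12d(z)^2\},\qquad\omega(S_r(z))<\sigma\le\min\{\eta,\ \omega(S_r(z))+r\}.$$

Apply Step 2 at each $z\in U$. Cover each compact set $\{z\in U\mid j\le\|z\|+1/d(z)\le j+1\}$ by finitely many of the resulting neighbourhoods, with centres in that set. We obtain countably many collections $z_i,r_i,\sigma_i,O_i,\tau_i,Y_i$. The sets $O_i$ cover $U$. The balls $S_i=S_{r_i}(z_i)$ have compact closures in $U$ and form a locally finite family in $U$.

If $S_i$ contains a point within distance $\rho$ of $\Sigma$, then $d(z_i)\le\rho+\frac12d(z_i)$. Hence

$$r_i\le2\rho^2 . \tag{4}$$

It follows that the errors $\sigma_i$ vanish as $\Sigma$ is approached at a fixed time:

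$$(t,x)\in\Sigma,\quad y_k\to x,\quad(t,y_k)\in S_{i_k}\quad\Longrightarrow\quad\sigma_{i_k}\to0 . \tag{5}$$

Indeed, from any subsequence extract another along which $(y_k-x)/\|y_k-x\|\to e$. By (4), arbitrary points of the balls $S_{i_k}$ approach $(t,x)$ in the direction $(0,e)$. Subgradients in $y$ are projections of subgradients in $(t,y)$, so Lemma 1 gives $\omega(S_{i_k},e)\to0$. Since also $r_{i_k}\to0$, we obtain (5).

Call the points of $V=\bigcup_i\{\tau_i\}\times Y_i$ *nodes*. For every $z\in U$, fix an index $i$ with $z\in O_i$ and one $3\sigma_i$-curve in $S_i$ from $z$ to $\{\tau_i\}\times Y_i$. Call this curve the *link* of $z$. Let $\Gamma$ be the union of $\Sigma$ and the links of the nodes. A compact subset of $U$ contains finitely many nodes and meets finitely many links of nodes. Hence $\Sigma\cup V$ and $\Gamma$ are closed.

Call a Lipschitz curve *regular* if it lies in $\Gamma$ and satisfies $-\dot y(t)\in\hat\partial F_t(y(t))$ for almost all $t$ with $(t,y(t))\in\Sigma$. At almost every other time, its position and velocity agree with those of a link. It then satisfies (2) with error $3\sigma_i$, for some $i$ with $(t,y(t))\in S_i$. In particular, regular curves are $3\eta$-curves.

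*Step 4. Passage to the limit on $\Sigma$.* Let $y_k$ be curves on a compact interval, with a common Lipschitz constant, converging uniformly to $\gamma$. Put $J=\{t\mid(t,\gamma(t))\in\Sigma\}$. Suppose that for almost every $t\in J$ there are points $y_k^*(t)$ and vectors $p_k(t)\in\hat\partial F_t(y_k^*(t))$ such that

$$y_k^*\to\gamma,\qquad p_k+\dot y_k\to0,\qquad F'\bigl((t,y_k^*);-(1,\dot y_k)\bigr)+\frac d{dt}F(t,y_k(t))\to0 . \tag{6}$$

We claim that, after passing to a subsequence, almost every $t\in J$ satisfies

$$y_k^*(t)=\gamma(t)\ \text{ for all large }k,\qquad-\dot\gamma(t)\in\hat\partial F_t(\gamma(t)). \tag{7}$$

We first obtain convergence of the velocities by an energy argument of the kind used in [3]. For almost every $t$, the functions $\gamma$, $G(t,\gamma(t))$ and $H(t,\gamma(t))$ are differentiable. At such a time every $\xi\in\partial G(t,\gamma(t))$ satisfies $\langle\xi,(1,\dot\gamma)\rangle=\frac d{dt}G(t,\gamma(t))$, and likewise for $H$. Upper semicontinuity of $\partial G$ and $\partial H$ then gives, uniformly in the direction $D$,

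$$F'\bigl((t,y_k^*);D-(1,\dot\gamma)\bigr)=F'\bigl((t,y_k^*);D\bigr)-\frac d{dt}F(t,\gamma(t))+o(1).$$

Take $D=(0,\dot\gamma-\dot y_k)$. The first term on the right is then at least $\langle p_k,\dot\gamma-\dot y_k\rangle$. By (6), for almost every $t\in J$,

$$\|\dot y_k-\dot\gamma\|^2-\frac d{dt}\bigl[F(t,\gamma(t))-F(t,y_k(t))\bigr]-\langle\dot\gamma,\dot\gamma-\dot y_k\rangle\le o(1).$$

The left side is measurable and uniformly bounded. Derivatives of uniformly Lipschitz functions that tend uniformly to zero tend weakly to zero, so the integrals over $J$ of the second and third terms vanish in the limit. Fatou's lemma now gives $\dot y_k\to\dot\gamma$ in $L^2(J)$. Along a subsequence, therefore, $p_k(t)\to-\dot\gamma(t)$ almost everywhere in $J$.

Fix such a time at which (3) also holds. Write $p_k=a_k-b_k$ with $a_k\in\partial G_t(y_k^*)$ and $b_k\in\partial H_t(y_k^*)$. Suppose that $y_k^*\ne\gamma(t)$ infinitely often. Pass to a subsequence along which $a_k$, $b_k$ and the unit directions of $y_k^*-\gamma(t)$ converge. Lemma 1 gives $-\dot\gamma(t)\in N(t,\gamma(t))$, contrary to (3). Hence $y_k^*=\gamma(t)$ for large $k$. Since $\hat\partial F_t(\gamma(t))$ is closed, (7) follows.

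*Step 5. Existence of regular curves.* We first define a short straight step from a point $z=(t_0,y_0)\in\Sigma$, using a version of De Giorgi's variational interpolation [1]. Put $\Phi(\zeta)=F'(z;(1,\zeta))$, and let $w$ minimize $\Phi(\zeta)+\frac12\|\zeta\|^2$. Then $\|w\|\le L$. For $\alpha>0$, let $\zeta_\alpha$ minimize

$$\frac{F(t_0+\alpha,y_0+\alpha\zeta)-F(z)}{\alpha}+\tfrac12\|\zeta\|^2+\tfrac12\|\zeta-w\|^2 .$$

These minimizers are bounded. As $\alpha\to+0$, the functions converge locally uniformly to a function whose only minimizer is $w$. Hence $\zeta_\alpha\to w$. At time $t=t_0+\alpha$, set

$$y(t)=y_0+\alpha w,\qquad y^*(t)=y_0+\alpha\zeta_\alpha,\qquad p(t)=w-2\zeta_\alpha .$$

Minimality gives $p(t)\in\hat\partial F_t(y^*(t))$, and $p(t)+w\to0$. By Lemma 1,

$$F'\bigl((t,y^*(t));-(1,w)\bigr)\to-\Phi(w),\qquad\frac d{dt}F(t,y(t))\to\Phi(w),$$

the second limit being taken over times at which the derivative exists.

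Given $k$, choose a positive duration, at most $1/k$, during which $\|y^*-y\|$, $\|p+w\|$ and the absolute value of the sum of these two derivatives are at most $1/k$. A *move* from $z\in\Sigma$ consists of this straight step, followed by the link of its endpoint if that endpoint is in $U$. A move from a node is its link. Every move has positive duration, has speed at most $L+3\eta$, and ends in the closed set $\Sigma\cup V$.

Start at any point of $\Sigma\cup V$ with time less than $T$. Concatenate moves by transfinite induction, taking the limit point at limit stages. Time $T$ is reached after countably many moves. Denote the resulting curve, stopped at $T$, by $y_k$. A subsequence converges uniformly to a curve $\gamma$.

By (4), the straight steps and the links that follow them lie within distance $O(1/k)$ of $\Sigma$. Hence $\gamma$ lies in $\Gamma$. On straight steps take $y_k^*$ and $p_k$ as above. On links take $y_k^*=y_k$ and a vector $p_k$ furnished by (2). There the last expression in (6) vanishes almost everywhere, while (5) controls $p_k+\dot y_k$. Thus (6) holds, and (7) shows that $\gamma$ is regular.

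*Step 6. Merging.* From each point of $Q\cap\Sigma$, follow a regular curve up to time $T$. From each point of $Q\cap U$, follow its link, which ends before $T_0$, and then a regular curve. The restrictions to $[T_0,T]$ form a bounded family $\mathcal F$ of regular curves with a common Lipschitz constant. Its uniform closure is compact.

Let $y_k\in\mathcal F$ converge to $\gamma$. By (5), condition (6) holds with $y_k^*=y_k$, so $\gamma$ is regular. Furthermore, some $y_k$ meets $\gamma$. If $(t,\gamma(t))\in U$ for some $t$, this holds because the section of $\Gamma$ at time $t$ is finite near $\gamma(t)$. Otherwise $J=[T_0,T]$, and it follows from (7).

Every $\gamma$ in the closure of $\mathcal F$ therefore has a neighbourhood in which all members of $\mathcal F$ meet $\gamma$. Choose a finite subcover, with centres $\gamma^1,\dots,\gamma^l$. Follow each of our curves until it meets one of the $\gamma^j$, and then follow that curve. The theorem holds with $Y=\{\gamma^1(T),\dots,\gamma^l(T)\}$. ∎

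## 4. Curves of descent

We return to $f=f_1+f_2$ on $E_n$ and write $g=f_1$, $h=-f_2$. On any given ball, $g$ and $h$ agree with convex functions that are Lipschitz on all of $E_n$. We may thus use Theorem 1 locally.

**Theorem 2.** *Let $\varepsilon>0$. Every point of $E_n$ is the start of a Lipschitz curve $x(t)$, defined on an interval of positive length, such that for almost every $t$ there is a vector $v(t)$ with*

$$\|v(t)\|\le\varepsilon,\qquad v(t)-\dot x(t)-\overline\partial f(x(t))\subset\underline\partial f(x(t)). \tag{8}$$

*For almost every $t$, the velocity $\dot x(t)$ is the only steepest-descent vector of $f-\langle v(t),\cdot\rangle$ at $x(t)$, and it is within $2\varepsilon$ of every steepest-descent vector of $f$ at $x(t)$.*

*If $f$ is bounded below, the curves extend as locally Lipschitz solutions to $[0,\infty)$. In that case, given $T>0$ and a compact set of initial points, they can be chosen so that only finitely many distinct curves remain after time $T$.*

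**Proof.** Apply Theorem 1 with $F(t,y)=f(y)$ on a ball containing the initial points in its interior. Take a final time, at most $T$, so small that the curves remain in this ball. This gives (8) and the merging property.

Fix a time at which (8) holds and both $x$ and $f\circ x$ are differentiable. Put $p=v-\dot x\in\hat\partial f(x)$. Applying the inequality $f'(x;d)\ge\langle p,d\rangle$ to $d=\pm\dot x$ gives

$$\frac d{dt}f(x(t))=f'(x;\dot x)=\langle p,\dot x\rangle .$$

For every $d$,

$$f'(x;d)-\langle v,d\rangle+\tfrac12\|d\|^2\ge\tfrac12\|d-\dot x\|^2-\tfrac12\|\dot x\|^2 ,$$

with equality at $d=\dot x$. This proves the uniqueness assertion. If $d$ is a steepest-descent vector of $f$, then

$$\langle p,d\rangle+\tfrac12\|d\|^2\le f'(x;d)+\tfrac12\|d\|^2\le\langle p,\dot x\rangle+\tfrac12\|\dot x\|^2 .$$

Hence $\|d+p\|\le\|\dot x+p\|\le\varepsilon$, and so $\|d-\dot x\|\le2\varepsilon$.

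Finally, $\frac d{dt}f(x(t))\le\frac12\varepsilon^2-\frac12\|\dot x\|^2$. If $f$ is bounded below, a solution on a bounded time interval therefore has finite length. It has a limit, from which it can be continued. Maximal solutions are thus defined on $[0,\infty)$. ∎

An additive error says little where the slope is small, and such points may lie arbitrarily close to a point of large slope. To obtain (1), we confine the curve to a narrow cone around a direction of steepest descent.

**Theorem 3.** *Let $0<\theta<1$, and suppose that $x_0$ is not inf-stationary. There is a $\theta$-steepest curve starting at $x_0$ that either has infinite length or ends at an inf-stationary point. If $f$ is bounded below, then for every $\delta>0$ this curve reaches a point with $s\le\delta$ within length $(f(x_0)-\inf f)/(\theta\delta)$.*

**Proof.** We first construct a short arc. Assume that $x_0=0$ and that $g,h$ are Lipschitz, with constants summing to $L$. Let $s_0=s(0)$, let $u$ be a unit direction of steepest descent, and put

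$$w=s_0u,\qquad\varepsilon=(1-\theta)s_0/16 .$$

For $\zeta\ne w$, write $e(\zeta)=(\zeta-w)/\|\zeta-w\|$. We claim that there are $\kappa,t_1>0$ such that, whenever $0<t\le t_1$ and $p\in\partial g(t\zeta)-\partial h(t\zeta)$,

$$\langle p,u\rangle<-s_0/2\qquad\text{if }\|\zeta-w\|\le\kappa, \tag{9}$$

$$\langle p+w,e(\zeta)\rangle>-\varepsilon\qquad\text{if }\kappa/2\le\|\zeta-w\|\le\kappa . \tag{10}$$

Put $\Phi_1=g'(0;\cdot)$, $\Phi_2=h'(0;\cdot)$ and $\Phi=\Phi_1-\Phi_2$. The maximizers of $\langle\cdot,\zeta\rangle$ on $\partial g(0)$ form the set $\partial\Phi_1(\zeta)$, and similarly for $h$. By Lemma 1 and compactness, it is therefore enough to verify (9) and (10), for some $\kappa$, with $p\in\partial\Phi_1(\zeta)-\partial\Phi_2(\zeta)$.

For such $p$ we have $\langle p,\zeta\rangle=\Phi(\zeta)$, so $\langle p,u\rangle\to-s_0$ as $\zeta\to w$. If also $e(\zeta)\to e$, then Lemma 1, applied at $w$, gives

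$$\langle p+w,e(\zeta)\rangle\to\Phi'(w;e)+\langle w,e\rangle\ge0 .$$

The last inequality holds because $w$ minimizes $\Phi+\frac12\|\cdot\|^2$. Thus every sufficiently small $\kappa$ will do.

By Theorem 1, there is an $\varepsilon$-curve $y(t)$ on $[0,t_1]$, with $y(0)=0$, for the function

$$F(t,y)=f(y)+3\varepsilon\|y-tw\|+2L\max\{0,\ \|y-tw\|-\kappa t\}.$$

Put $R(t)=\|y(t)-tw\|$. Where $R>0$, let $e=(y-tw)/R$. Every element of $\hat\partial F_t(y)$ then has the form $p+\mu e$, with $p\in\partial g(y)-\partial h(y)$ and $\mu\ge3\varepsilon$. If $R>\kappa t$, then $\mu=3\varepsilon+2L$. Almost everywhere on $\{R>0\}$, therefore,

$$\dot R\le-\langle p+w,e\rangle-\mu+\varepsilon .$$

The right side is negative when $\kappa t/2\le R\le\kappa t$, by (10). It is also negative when $R>\kappa t$, since $\|p+w\|\le2L$. As $R(0)=0$, we conclude that $R(t)\le\kappa t/2$.

For $t>0$, the last term of $F$ thus vanishes near $y(t)$. For almost every $t$, it follows that

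$$f'(y;d)\ge-\langle\dot y,d\rangle-4\varepsilon\|d\|\qquad\forall d\in E_n .$$

This gives $s(y)\le\|\dot y\|+4\varepsilon$. Taking $d=-\dot y$ gives

$$-\frac d{dt}f(y(t))\ge\|\dot y\|\,(\|\dot y\|-4\varepsilon).$$

By (9), $s(y)\ge s_0/2$, so $\|\dot y\|\ge s_0/4$. We may therefore reparametrize by arc length. The rate of decrease is then at least $s(y)-8\varepsilon\ge\theta s(y)$, which is (1).

By Zorn's lemma, this arc has a maximal $\theta$-steepest extension. If its length is finite, its endpoint must be inf-stationary, since otherwise the construction would prolong it. The last assertion follows by integrating (1). ∎

The function $s$ is Borel and locally bounded. Define

$$\rho(x,y)=\inf\int_0^1s(\gamma(t))\,\|\dot\gamma(t)\|\,dt ,$$

where the infimum is over Lipschitz curves from $x$ to $y$. Daniilidis and Salas [4] showed that, under a coercivity assumption, the slope and the values at points of zero slope determine a function. A representation by integrals along curves is given in [12] for continuous slopes. For our class, no continuity of the slope is needed.

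**Theorem 4.** *If the level set $\{y\mid f(y)\le f(x)\}$ is bounded, then*

$$f(x)=\inf\{f(y)+\rho(x,y)\mid y\text{ is inf-stationary}\}.$$

**Proof.** Integration along curves gives $f(x)\le f(y)+\rho(x,y)$ for all $y$.

Conversely, fix $\theta\in(0,1)$. The function $\rho(x,\cdot)$ is continuous, so the set

$$P=\{y\mid f(y)+\theta\rho(x,y)\le f(x)\}$$

is nonempty and compact. Let $y$ minimize $f$ on $P$. A $\theta$-steepest arc from $y$ would remain in $P$ and decrease $f$. By Theorem 3, $y$ is therefore inf-stationary. Moreover,

$$f(y)+\rho(x,y)\le f(x)+(\theta^{-1}-1)\bigl(f(x)-\min f\bigr).$$

Let $\theta\to1$. ∎

It remains to show that Theorem 3 depends on the decomposition of $f$. A function is *quasidifferentiable* at $x$ if its directional derivative there is a difference of sublinear functions. A locally Lipschitz function is *semismooth* at $x$ if $\langle\xi_k,d\rangle\to f'(x;d)$ for all Clarke subgradients $\xi_k$ at points $x+\rho_kd_k$, where $\rho_k\to+0$ and $d_k\to d$ [8].

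**Theorem 5.** *For every $\theta\in(0,1)$ there is a Lipschitz, semismooth, quasidifferentiable function on a neighbourhood of $0\in E_2$ that has slope $1$ at $0$ but has no $\theta$-steepest curve starting at $0$.*

**Proof.** Use polar coordinates $(r,\varphi)$ in a small disc, and put $\lambda=\log(1/r)$. Let $\alpha$ be the distance from $\varphi-\log\lambda$ to $2\pi\mathbb Z$. Fix $M>2+2/\theta$ and set

$$f(x)=x_1+Mr\max\{0,\ \lambda^{-1}-\alpha\},\qquad f(0)=0 .$$

Away from $0$, this function is locally built from smooth functions by maxima and minima. It is therefore locally a sum of a convex and a concave function there. At $0$ it is differentiable, with gradient $(1,0)$.

Let $e_r,e_\varphi$ be the polar unit vectors. In the region $W=\{0<\alpha<\lambda^{-1}\}$ we have

$$\nu:=r\nabla\alpha=\pm(e_\varphi+\lambda^{-1}e_r),\qquad\nabla f=(1,0)-M\nu+M(\lambda^{-1}-\alpha+\lambda^{-2})e_r .$$

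Where $\alpha>\lambda^{-1}$, the gradient is $(1,0)$. Thus the gradients are bounded, and the radial component of $\nabla f-(1,0)$ tends uniformly to zero as $r\to0$. Hence $f$ is Lipschitz, and it is semismooth at $0$ as well.

Shrink the disc so that $\|\nabla f+M\nu\|\le2$ in $W$. Then $\|\nabla f\|\ge M-2$ there. Suppose that $\gamma$ is a $\theta$-steepest curve from $0$, and restrict it to an initial arc in this disc. Since $f(\gamma(\tau))<0$ for $\tau>0$, it never returns to $0$. At almost every time spent in $W$,

$$M\langle\nu,\dot\gamma\rangle\ge\theta(M-2)-2>0 ,$$

so $\alpha$ increases. Once positive, $\alpha$ can therefore never return to zero. A continuous branch of $\varphi-\log\lambda$ along the curve is consequently bounded.

Since $\log\lambda\to\infty$ as $\tau\to+0$, the angle $\varphi$ is unbounded. The curve must then cross the positive $x_1$-axis, where $f>0$. This is a contradiction. ∎
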